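\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Event Curation with Dominant Strategies\\ and Ex-post Budget Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-financing event pays for its valuable participants (plus agents) with money raised from sponsors (minus agents). Optimal mechanisms are known for additive utility if either the budget or the incentives need only hold on average over the agents' types. We consider mechanisms under which truthful bidding maximizes expected payoff whatever the others bid, and under which no outcome gives the designer a deficit or an agent a loss. There are $N$ agents with integer types between $0$ and $H$, and we make no large-market assumption.

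For additive utility and any prior with computable probabilities, including irregular and correlated ones, we give a $(1-\eps)$-approximation to the optimal such mechanism that runs in quasi-polynomial time $\exp(\mathrm{poly}(\log(NH),1/\eps))$. All constraints hold exactly. Given an oracle for a priced full-information problem, the same holds for every non-separable utility that is fractionally subadditive in the plus agents and arbitrary in the minus agents.

For utilities that are subadditive in the plus agents, we also give a prior-free mechanism, with no bound on running time, that obtains an $\Omega(1/\log H)$ fraction of the first-best on every input. This is tight even for additive utility and a known prior.
\end{abstract}

\section{Introduction}
Many platforms buy what their users want with money from parties whom their users would rather avoid. Hajiaghayi, Lahaie, Mahdavi and Shin~\cite{HLMS} formalized this as \emph{event curation}. A designer hires plus agents with private costs, admits minus agents with private values, and maximizes a utility that depends on who takes part. For additive utility and independent regular types, they find the optimal dominant-strategy incentive-compatible (DSIC) mechanism that is budget-balanced (BB) in expectation. They also find the optimal mechanism that is BB ex post, but there incentives and individual rationality (IR) hold only on average over the other agents' types. To combine dominant strategies with ex-post BB, they assume a large market.

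An organizer without cash reserves needs all of these guarantees at once, and often has a single expense that takes up most of the budget. Two examples show how different the problem then becomes.

\paragraph{Example 1: One speaker and many sponsors}
A speaker costs $5m/4$. Each of $m$ sponsors independently has value $1$ or $2$, with equal probability. A posted price earns at most $1$ per sponsor in expectation, so posted prices fund the speaker with probability exponentially small in $m$. Suppose instead that each sponsor is offered the price in $\{1,2\}$ that has the same parity as the sum of the \emph{other} bids. This is truthful. Half of the time the sum of all values is even, and then every sponsor pays its full value, which almost always funds the speaker. A good mechanism must therefore coordinate the profiles on which the money arrives. Virtual values, which account only for expected payments, do not capture this.

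\paragraph{Example 2: Content and advertisements}
A platform licenses a set $S$ of documents and shows a set $T$ of advertisements. The documents have total quality $f(S)$, and a fraction $g(|T|)$ of the users stay to read them. The utility $f(S)\,g(|T|)$ does not split into a plus term and a minus term, so the two sides cannot be optimized separately and added.

\paragraph{Our model}
We call a randomized mechanism \emph{admissible} if it is DSIC for risk-neutral agents, and is IR and BB for every bid profile and every outcome of its coins. There are $N$ agents, with integer types in $\{0,\dots,H\}$. Our main results are the following.
\begin{enumerate}
\item Let the utility be fractionally subadditive (XOS) in the plus agents. For every prior there is an admissible mechanism within a factor $1-\eps$ of the optimal admissible mechanism that takes $\exp(\mathrm{poly}(\log(NH),1/\eps))$ time, given the probabilities of the prior and a full-information oracle (Theorem~\ref{thm:main}). The oracle is a polynomial-time algorithm for additive utility, and for Example~2 with additive $f$.
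\item Let the utility be subadditive in the plus agents. Computation aside, a prior-free admissible mechanism obtains an $\Omega(1/\log H)$ fraction of the first-best on every profile. In the worst case no admissible mechanism does better, even with a known independent prior (Theorem~\ref{thm:priorfree}).
\end{enumerate}
Neither result restricts how the utility depends on the minus agents. Together they address the directions left open in the conclusion of~\cite{HLMS}: non-separable utilities, prior-free guarantees beyond additive utility, and markets that are not large.

Section~\ref{sec:contracts} develops the tools that both results use. Sections~\ref{sec:main} and~\ref{sec:priorfree} present the results, and Appendices~\ref{apd:contracts}--\ref{apd:priorfree} contain the remaining proofs.

\subsection{Our Results and Techniques}
The optimal admissible mechanism solves a linear program with variables for each of exponentially many bid profiles. We cannot write down a solution, but we only need its value at the submitted profile. The difficulty is consistency. If one agent changes its bid, the new outcome must come from the same solution.

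We regard the profiles as the nodes of a network, adjacent when they differ in one bid, and solve the program by a distributed algorithm with polylogarithmically many rounds. The outcome at a profile then depends only on a Hamming ball of polylogarithmic radius, and the mechanism simulates the algorithm on that ball.

The algorithm uses multiplicative weights, and three obstacles arise. First, the usual additive error is too coarse. If each of $n$ candidates should be hired with probability $1/n$, an error of $1/\mathrm{polylog}(n)$ per candidate exceeds the whole budget. We cap every offer by a multiple of its own past use. This makes the errors relative, and each cap binds in only a small fraction of the rounds.

Second, the budget must balance even at profiles of probability zero. These matter because a plus agent who is hired must still be hired, and paid, when it lowers its bid. We let a profile give up on its constraints when they are badly violated, and cancel all offers to plus agents through it. A potential function shows that the cancellations cost little.

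Third, approximate feasibility has to become exact, outcome by outcome. We move plus agents between outcomes so that no outcome becomes more expensive. We pay for the remaining error by occasionally quoting the minus agents random prices, which raises an $\Omega(1/\log H)$ share of their total value at every profile. Used on a large scale, this last step also gives the prior-free mechanism.

\section{Related Work}
\paragraph{Budget-feasible mechanism design}
A single minus agent with a known value and no effect on the utility gives the procurement problem of Singer~\cite{Singer}. Against the first-best, the optimal ratio for additive values is $2$~\cite{GJLZ}, and a constant is attainable for subadditive values~\cite{BCGL,NPS}. We use the latter result in Section~\ref{sec:priorfree}. In the Bayesian setting, posted prices are optimal for additive values and regular costs under an ex-ante budget~\cite{EG}, and nearly optimal under an ex-post budget in large markets~\cite{BH}. Jarman and Meisner~\cite{JM} study optimal deterministic mechanisms under ex-post constraints and fully characterize the symmetric case. Eden et al.~\cite{EGKT} approximate the randomized ex-post optimum within a constant for the objective of value minus payments. To our knowledge, no approximation scheme for the randomized ex-post optimum has been published outside large markets, even for a fixed budget, additive values and independent costs.

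\paragraph{Computing optimal mechanisms}
With Bayesian incentives and independent types, the program can be compressed to interim variables~\cite{CDW,DDW}. Bhalgat, Gollapudi and Munagala~\cite{BGM} solve such programs by multiplicative weights. Dominant-strategy constraints concern every profile, and the known programs have size polynomial in the support of the prior or in the number of profiles~\cite{DFK,MS}. Both are in general exponential in the number of agents. The parity rule in Example~1 is a hat-guessing strategy, a device brought to auctions by Aggarwal et al.~\cite{AFGHIS}.

\paragraph{Local and parallel linear programming}
We build on multiplicative weights~\cite{PST} and on algorithms that solve positive linear programs in few rounds~\cite{LN,Young,KMW}. Our program has coefficients of both signs and exponentially many variables per node, so those results do not apply directly. Limiting a step by past use appears in~\cite{AKR}, and keeping weights bounded below appears in~\cite{HW}. Simulating a distributed algorithm around a query is due to Parnas and Ron~\cite{PR}. In a similar spirit, Ito~\cite{Ito} applies a parallel solver to the exponentially large program of no-signaling strategies.

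\section{Model}\label{sec:model}
Let $\cN$ be a set of $n\ge1$ plus agents and $\cM$ a set of $m\ge1$ minus agents, with $N=n+m$. Agent $k$ has a type in a known set $\Theta_k\subseteq\{0,\dots,H\}$, where $H\ge2$, and bids an element of that set. The type is a cost $c_i$ for $i\in\cN$ and a value $v_j$ for $j\in\cM$. The profile $b=(c,v)$ is drawn from an arbitrary distribution $\pi$ on $\prod_k\Theta_k$. We write
\[
c(S)=\sum_{i\in S}c_i,\qquad v(T)=\sum_{j\in T}v_j,\qquad V=v(\cM),\qquad \ell=1+\lfloor\log_2H\rfloor .
\]
The index $i$ always denotes a plus agent and $j$ a minus agent.

\paragraph{Utilities}
Hiring $S\subseteq\cN$ and admitting $T\subseteq\cM$ gives the designer utility $u(S,T)\ge0$. We call $u$ \emph{plus-subadditive} if $u(\cdot,T)$ is monotone and subadditive for every $T$. We call it \emph{plus-XOS} if, for every $T$, the function $u(\cdot,T)$ is a maximum of \emph{clauses} $S\mapsto\alpha_0+\sum_{i\in S}\alpha_i$ with nonnegative coefficients.

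Every plus-XOS utility is plus-subadditive. Monotone submodular functions are XOS, so the separable submodular utilities of~\cite{HLMS} are plus-XOS. So are the \emph{additive} utilities, by which we mean the nonnegative functions $\alpha_0+\sum_{k\in S\cup T}\alpha_k$ with $\alpha_i\ge0\ge\alpha_j$.

\paragraph{Desiderata}
A mechanism maps each profile to a random outcome, consisting of sets $S,T$, nonnegative payments to plus agents, and nonnegative charges to minus agents. Payoffs are quasi-linear. The mechanism is \emph{admissible} if it has the following three properties.
\begin{itemize}
\item \emph{DSIC.} For all bids of the others, a truthful bid maximizes an agent's expected payoff. The expectation is over the mechanism's coins only.
\item \emph{Ex-post IR.} In every outcome, each $i\in S$ is paid at least $c_i$, each $j\in T$ is charged at most $v_j$, and each $j\notin T$ is charged nothing.
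\item \emph{Ex-post BB.} In every outcome, the total charge is at least the total payment.
\end{itemize}
These must hold at all profiles, including those outside the support of $\pi$. The incentive notion is truthfulness in expectation, which is weaker than universal truthfulness. As in~\cite{HLMS}, a plus agent may receive money in an outcome in which it is not hired.

Let $\OPT$ be the supremum of the expected utility over admissible mechanisms. The first-best is
\[
\FB(b)=\max\{u(S,T):c(S)\le v(T)\},\qquad \FB=\E_{b\sim\pi}[\FB(b)]\ \ge\ \OPT .
\]
The ex-ante optimum cannot serve as a benchmark. With one known cost of $2$ and one known value of $1$, an ex-ante BB mechanism can hire with probability $1/2$, while an admissible mechanism never hires.

\section{Contracts and Lotteries}\label{sec:contracts}
We separate what a mechanism promises to each agent from how it keeps all of its promises at once.

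\subsection{A Characterization}
A \emph{line} of agent $k$ is the set of profiles obtained by fixing all bids except that of $k$. Note that $V$ is constant on the lines of plus agents.

\begin{definition}[Contract]
A \emph{contract} on a line of agent $k$ is a nonnegative vector $(y_p)_{p\in\Theta_k}$ with $\sum_py_p\le1$. For a plus agent we require $y_p=0$ whenever $p>V$. At a profile $b$, the contracts on the lines through $b$ define
\[
x_i=\sum_{p\ge c_i}y_p,\quad t_i=\sum_{p\ge c_i}p\,y_p,\qquad
x_j=\sum_{p\le v_j}y_p,\quad t_j=\sum_{p\le v_j}p\,y_p ,
\]
where each sum uses the contract of the agent concerned.
\end{definition}
Thus $x_k$ and $t_k$ are the allocation and transfer that result from offering price $p$ with probability $y_p$, and making no offer with the remaining probability.

\begin{definition}[Plan and lottery]
A \emph{plan} at $b$ is a tuple $(A,S,T,s)$ with $A\subseteq S\subseteq\cN$, $T\subseteq\cM$, and \emph{pledges} $s\in\mathbb{R}^{\cM}$ satisfying
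\[
0\le s_j\le v_j\mathbf{1}[j\in T],\qquad \sum_js_j\ge c(S).
\]
A \emph{lottery} $\rho$ at $b$ is a finitely supported distribution over plans. It defines
\[
q_k=\Pr[k\in S\cup T],\quad a_i=\Pr[i\in A],\quad \sigma_j=\E[s_j],\quad \val(\rho)=\E[u(A,T)].
\]
\end{definition}
The agents in $A$ are \emph{credited}. The agents in $S\setminus A$ are hired to honor their contracts, and we do not count their contribution. Every plan satisfies $u(A,T)\le u(S,T)\le\FB(b)$ and $c(S)\le V$.

\begin{lemma}[Characterization]\label{lem:char}
A randomized rule for choosing $(S,T)$ is the allocation rule of an admissible mechanism if and only if there are contracts on all lines, and lotteries at all profiles that choose $(S,T)$ by this rule, such that at every profile
\begin{equation}\label{eq:exact}
q_k=x_k\ \text{ for all }k,\qquad \sigma_j\le t_j\ \text{ for all }j,\qquad \sum_it_i\le\sum_jt_j .
\end{equation}
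Moreover, the supremum $\OPT$ is attained.
\end{lemma}

\subsection{From Approximate to Exact Balance}
We say that a lottery \emph{$\beta$-fits} the contracts at $b$ if, for all $i$ and $j$,
\begin{align}
&0\le x_i-q_i\le\beta,\qquad \sum_{i}c_i(x_i-q_i)\le\beta V,\label{eq:fitplus}\\
&|x_j-q_j|\le\beta,\qquad \sigma_j\le t_j+\beta v_j,\qquad \sum_it_i\le\sum_jt_j+\beta V.\label{eq:fitminus}
\end{align}

\begin{lemma}[Completion]\label{lem:complete}
Let $u$ be plus-subadditive and $\beta>0$. Suppose that we have contracts on all lines and, at every profile $b$, a lottery $\rho_b$ that $\beta$-fits them. Then some admissible mechanism has expected utility at least $\val(\rho_b)/(1+9\ell\beta)$ at every $b$. Its outcome distribution at $b$ is computable in polynomial time from $\rho_b$ and the contracts through $b$.
\end{lemma}

The lemma does not require $\beta$ to be small. With $\beta=1$ it gives a crude bound, which we use to absorb lower-order errors.

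\begin{lemma}\label{lem:crude}
If $u$ is plus-subadditive, then $\FB\le10\ell n^2\cdot\OPT$.
\end{lemma}

\section{Near-Optimal Mechanism for XOS Utility}\label{sec:main}
We access the prior by evaluating $\pi(b)$ at profiles of our choice. For independent types this is a product of $N$ table entries.

We access the utility through a deterministic \emph{plan oracle}. Its input is a profile, a number $\kappa\ge0$, a set $J\subseteq\cN$, and a linear function $L$ of the pledges and the indicator vectors of $A,S,T$. It returns a plan with $A\cap J=\emptyset$ that maximizes $\kappa\,u(A,T)+L$, together with $u(A,T)$. This is a demand query under a knapsack constraint, and it involves neither incentives nor the prior.

\begin{theorem}\label{thm:main}
Let $u$ be plus-XOS, let $\pi$ be any prior on integer types in $\{0,\dots,H\}$, and let $\eps\in(0,1/8)$ be rational. Put $D=\lceil10N(H+1)/\eps\rceil$. The mechanism defined by Algorithm~\ref{alg:main} is admissible and has expected utility at least $(1-8\eps)\OPT$. Its outcome distribution at any profile can be computed with
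\[
\exp\!\big(O(\eps^{-6}\log^{12}D)\big)
\]
evaluations of $\pi$ and calls to the plan oracle, in time polynomial in this quantity and in the bit length of the values of $\pi$ and $u$.
\end{theorem}

For general submodular utilities the oracle solves an NP-hard problem. For the following utilities it does not, and Theorem~\ref{thm:main} is then a quasi-polynomial-time approximation scheme.

\begin{proposition}\label{prop:oracle}
The plan oracle can be implemented in time polynomial in $N$, $H$ and the input length if $u$ is additive, if $u(S,T)=g(|T|)\sum_{i\in S}\alpha_i$ with $g,\alpha\ge0$, or if $u$ is the maximum of an explicit list of such utilities.
\end{proposition}

\subsection{Capped Multiplicative Weights}
We describe a process that runs on all profiles at once, and show afterwards that it can be simulated locally. Set
\[
W=\Big\lceil\frac{9\ln D}{\eps}\Big\rceil,\qquad \tau=\frac{\eps}{63\ell^2},\qquad \Delta=\tau^2,\qquad \eta=\frac{\Delta}{6W}.
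\]
The number of rounds $R$ is the least positive integer with $\eta^2R\ge\ln(2RD^6)$, and we put $\Gamma=2RD^6$. Then $W\le R=O(\eps^{-6}\log^{11}D)$. Lemma~\ref{lem:crude} gives
\begin{equation}\label{eq:small}
\FB/D^2\le\eps\,\OPT .
\end{equation}

\paragraph{Caps}
Round $r$ produces a contract $y^r$ on each line and a lottery $\rho^r_b$ at each profile. On each plus line we require $y^r_p\le Y^r_p$, and at each profile we require $a^r_i\le U^r_i$, where
\[
Y^r_p=D^{-4}+\frac WR\sum_{r'<r}y^{r'}_p,\qquad
U^r_i=D^{-3}+\frac WR\sum_{r'<r}\big(a^{r'}_i+x^{r'}_i\big).
\]
A cap is \emph{tight} in round $r$ if its constraint holds with equality.

\paragraph{Gaps}
In round $r$, each profile has the following \emph{gaps}, for $i\in\cN$, $j\in\cM$ and $z\in\{1,\dots,H\}$:
\begin{align*}
&\text{(G1)}\ \ \frac{a_i-x_i}{U^r_i}, &&\text{(G2)}\ \ x_i-q_i, &&\text{(G3)}\ \ \frac{z}{3WV}\sum_{i:\,c_i\ge z}(x_i-q_i),\\
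&\text{(G4)}\ \ \pm(x_j-q_j), &&\text{(G5)}\ \ \frac{\sigma_j-t_j}{v_j}, &&\text{(G6)}\ \ \frac{\sum_it_i-\sum_jt_j}{3WV}.
\end{align*}
A gap with denominator zero also has numerator zero, and is omitted. There are at most $D$ gaps at $b$, denoted $g_{b,f}$. We would like all of them to be nonpositive.

\paragraph{Weights}
Let $\cB(b)$ be the set of profiles that differ from $b$ in at most one bid, so $|\cB(b)|\le D$. Define
\[
\omega_b=\frac{\eta}{D^4}\sum_{b'\in\cB(b)}\pi(b')\,\FB(b').
\]
Each gap carries a weight $w_{b,f}$, and each profile is either \emph{active} or \emph{retired}. The Lagrangian of a round is
\begin{equation}\label{eq:lagr}
\sum_b\pi(b)\val(\rho_b)\;-\sum_{b\text{ active}}\omega_b\sum_fw_{b,f}\,g_{b,f}.
\end{equation}
It is a sum of one linear function of each contract and one linear function of each lottery. It therefore assigns a \emph{score} to every option. The options of a profile are its plans. The options of a line are its permitted prices and ``no offer'', which has score $0$.

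\paragraph{Greedy response}
Each line and each profile distributes one unit of probability as follows. It takes an option of highest score among those that use no cap already reached, gives it as much probability as the caps and the remaining mass allow, and repeats. A price $p$ on a plus line uses the cap $Y^r_p$. A plan uses the caps $U^r_i$ for $i\in A$. The other options use no cap. A profile needs at most $n+1$ oracle calls, and all ties are broken by fixed rules.

\begin{algorithm}[tb]
\caption{Capped Multiplicative Weights}\label{alg:main}
\begin{algorithmic}[1]
\STATE Make every profile active and set every $w_{b,f}\leftarrow1$.
\FOR{$r=1,\dots,R$}
\STATE Compute the greedy responses $y^r$ and $\rho^r_b$ to~\eqref{eq:lagr} on all lines and at all profiles.
\STATE At each active $b$, set $w_{b,f}\leftarrow w_{b,f}(1+\eta g^r_{b,f})+1$, where $g^r_{b,f}$ is the resulting gap.
\STATE Retire every profile that has a weight larger than $\Gamma$.
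\ENDFOR
\STATE Let $\bar y$ and $\bar\rho_b$ be the averages over the $R$ rounds.
\STATE At each active profile, repair $\bar\rho_b$ by Lemma~\ref{lem:repair}.
\STATE On each plus line that contains a retired profile, set the contract to zero and delete the line's agent from all plans at the profiles of that line.
\STATE At each retired profile, use a lottery that hires nobody, pledges nothing, and admits each $j$ with probability $\bar x_j$.
\STATE \textbf{return} the mechanism of Lemma~\ref{lem:complete} with $\beta=\eps/(9\ell)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Proof overview}
The analysis consists of five lemmas. The first shows that the caps keep the gaps bounded, and that profiles which stay active nearly satisfy their constraints.

\begin{lemma}[Small gaps]\label{lem:gaps}
If $b$ is active at the start of round $r$, then $|g^r_{b,f}|\le1$ for all $f$. If $b$ is never retired, then $\bar y$ and $\bar\rho_b$ satisfy~\eqref{eq:fitminus} with $\beta=\Delta$, and for all $i$ and all $z\in\{1,\dots,H\}$,
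\begin{equation}\label{eq:avg}
a_i-x_i\le\Delta a_i+D^{-3},\qquad x_i-q_i\le\Delta,\qquad \sum_{i:\,c_i\ge z}(x_i-q_i)\le\frac{\Delta V}{z}.
\end{equation}
\end{lemma}

The caps can exclude the optimal mechanism in every round. However, each single cap is rarely tight, and for an XOS utility this is enough.

\begin{lemma}[Caps cost little]\label{lem:caps}
For each round $r$ there are contracts $\hat y^r$ and lotteries $\hat\rho^r_b$ that put no probability on an option using a cap tight in round $r$, make all gaps of round $r$ nonpositive, and satisfy
\[
\frac1R\sum_r\sum_b\pi(b)\val(\hat\rho^r_b)\ge(1-2\eps)\OPT .
\]
\end{lemma}

Call $b$ \emph{safe} if no profile in $\cB(b)$ is ever retired. Steps~9 and~10 do not affect safe profiles.

\begin{lemma}[Value at safe profiles]\label{lem:value}
$\sum_{b\text{ safe}}\pi(b)\val(\bar\rho_b)\ge(1-5\eps)\OPT$.
\end{lemma}

The bounds~\eqref{eq:avg} allow a lottery to hire the wrong agents, provided that those agents are at least as expensive as the right ones. The next lemma makes the substitution.

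\begin{lemma}[Repair]\label{lem:repair}
Suppose that a lottery $\rho$ at $b$ satisfies~\eqref{eq:avg}, and~\eqref{eq:fitminus} with $\beta=\Delta$. In polynomial time one can find a lottery $\rho'$ that $\eps/(9\ell)$-fits the same contracts and has $\val(\rho')\ge(1-\Delta)\val(\rho)-\FB(b)/D^2$.
\end{lemma}

\begin{lemma}[Locality]\label{lem:local}
The outcome distribution of Algorithm~\ref{alg:main} at $b$ depends only on evaluations of $\pi$ and oracle calls within Hamming distance $R+2$ of $b$. It can be computed with $D^{O(R)}$ of them, in time $D^{O(R)}$ times a polynomial in the bit length of the values of $\pi$ and $u$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta=\eps/(9\ell)$. By Lemmas~\ref{lem:gaps} and~\ref{lem:repair}, after Step~8 the lottery at every active profile $\beta$-fits $\bar y$. Step~9 preserves this, because it sets $x_i=q_i=t_i=0$ for the agents concerned. At a retired profile all plus contracts are zero, so the lottery of Step~10 also $\beta$-fits. Lemma~\ref{lem:complete} therefore gives an admissible mechanism. Its expected utility is at least
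\begin{align*}
&\frac1{1+\eps}\sum_{b\text{ safe}}\pi(b)\Big((1-\Delta)\val(\bar\rho_b)-\frac{\FB(b)}{D^2}\Big) &&\text{(Lemmas~\ref{lem:complete} and~\ref{lem:repair})}\\
&\qquad\ge(1-\eps)\big((1-\eps)(1-5\eps)-\eps\big)\OPT &&\text{(Lemma~\ref{lem:value} and~\eqref{eq:small})}\\
&\qquad\ge(1-8\eps)\OPT .
\end{align*}
The complexity follows from Lemma~\ref{lem:local} and the bound on $R$.
\end{proof}

\section{Prior-free Mechanisms}\label{sec:priorfree}
We now determine, up to a constant factor, how much utility self-financing with private types can cost.

\begin{theorem}\label{thm:priorfree}
Let the types be integers in $\{0,\dots,H\}$.
\begin{enumerate}
\item For every plus-subadditive $u$, there is an admissible mechanism that does not depend on $\pi$ and has expected utility $\Omega(\FB(b)/\log H)$ at every profile $b$. The implied constant is absolute.
\item For every sufficiently large $H$, there is an instance with additive utility and independent types in which $\FB\ge1/2$ and $\OPT=O(1/\log H)$.
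\end{enumerate}
\end{theorem}

The mechanism runs a budget-feasible auction for each of the budgets $V/2,V/4,\dots$, valuing a set of plus agents together with the best minus agents who could supply that budget. It gives contracts to all the winners, which commits at most $2V$, and selects the best event that these winners allow. Lemma~\ref{lem:complete} with $\beta=2$ then finances this event with probability $\Omega(1/\log H)$.

Finally, we make Example~1 precise. A \emph{sequential posted-price mechanism} makes at most one take-it-or-leave-it offer to each agent, and may choose the order and the prices randomly and adaptively. Posted prices are optimal for additive utility under ex-ante BB and regular distributions~\cite{HLMS}. Under ex-post BB they can be exponentially far from optimal.

\begin{proposition}\label{prop:posted}
For every multiple $m$ of $4$, there is an instance with $m$ minus agents, $H=5m/4$, additive utility and independent types in which a deterministic admissible mechanism has expected utility at least $1/2-e^{-m/8}$, while every admissible sequential posted-price mechanism has expected utility at most $e^{-m/32}$.
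\end{proposition}

\section{Conclusion}
For bounded integer types, an event can be curated almost optimally with dominant strategies and with no outcome that leaves anyone at a loss. This takes quasi-polynomial time for additive utility, and quasi-polynomially many oracle calls for plus-XOS utility. For plus-subadditive utility, the worst-case ratio between the first-best and the optimum is $\Theta(\log H)$, and a prior-free mechanism attains this ratio.

We do not know whether a polynomial-time approximation scheme exists, even for additive utility and independent types. Our proofs of Lemmas~\ref{lem:caps} and~\ref{lem:repair} use the XOS property, so complementary plus agents require a different idea. We also leave open how well the optimal universally truthful mechanism can be approximated.

\appendix

\section{Remaining Proofs in Section~\ref{sec:contracts}}\label{apd:contracts}
Whenever we select several agents with prescribed probabilities, we compare those probabilities with one common uniform random number. Only the marginals matter, and this keeps supports polynomially small.

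\subsection{Proof of Lemma~\ref{lem:char}}
\begin{proof}
\emph{Necessity.} This is a discrete form of Myerson's argument~\cite{Myerson}. Fix an admissible mechanism and a line whose agent has types $p_1<\dots<p_K$. Let $X_e$ and $P_e$ be the agent's selection probability and expected transfer at type $p_e$, with $X_0=P_0=X_{K+1}=P_{K+1}=0$.

For a plus agent, adding the two incentive constraints between consecutive types shows that $X_1\ge\dots\ge X_K$. Put $y_{p_e}=X_e-X_{e+1}$. By IR and BB, an agent with cost above $V$ is never hired, so $y$ is a contract. The constraint that type $p_e$ does not prefer to bid $p_{e+1}$, or IR if $e=K$, gives $P_e\ge P_{e+1}+p_ey_{p_e}$. Hence $x_i$ is the hiring probability and $t_i$ is at most the expected payment.

For a minus agent, $X_1\le\dots\le X_K$, and we put $y_{p_e}=X_e-X_{e-1}$. In the same way $P_e\le P_{e-1}+p_ey_{p_e}$. Hence $x_j$ is the admission probability and $t_j$ is at least the expected charge.

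At each profile, draw $(S,T)$ as the mechanism does, put $A=S$, and let $s_j$ be the expected charge to $j$ given $(S,T)$. By IR and BB this is a plan, and~\eqref{eq:exact} holds.

\emph{Sufficiency.} Fix a profile and draw a plan. Since $\sigma_j\le t_j\le v_jx_j=v_jq_j$, there is $\lambda_j\in[0,1]$ such that the charge
\[
(1-\lambda_j)s_j+\lambda_jv_j\mathbf{1}[j\in T]
\]
has mean $t_j$. This charge is IR and is at least $s_j$. So the surplus $Z$ of the charges over $c(S)$ is nonnegative, and
\[
\E[Z]=\sum_jt_j-\sum_ic_ix_i\ge\sum_i(t_i-c_ix_i).
\]
Each term $t_i-c_ix_i$ is nonnegative. Pay agent $i$
\[
c_i\mathbf{1}[i\in S]+Z\cdot\frac{t_i-c_ix_i}{\E[Z]},
\]
omitting the second term if $\E[Z]=0$. These payments are IR, have means $t_i$, and total at most $c(S)+Z$ in every outcome. A plus agent with cost $c_i$ who bids $c'$ has expected payoff $\sum_{p\ge c'}(p-c_i)y_p$, which is maximized at $c'=c_i$. The same reasoning applies to minus agents.

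Finally, the lotteries constructed in the first part have one plan for each pair $(S,T)$. The contracts and lotteries of this form that satisfy~\eqref{eq:exact} form a compact set, so $\OPT$ is attained.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}
\begin{proof}
Put $\mu=1/(1+9\ell\beta)$ and $\delta=1/(9\ell)$, so that $\mu\beta=(1-\mu)\delta$.

\emph{New contracts.} Define $y^\circ$ to be zero on plus lines. On a line of minus agent $j$, it puts mass $1/3$ on $\min\Theta_j$. It puts a further mass $(p-p^-)/(3\ell p)$ on each positive $p\in\Theta_j$, where $p^-$ is the next smaller element of $\Theta_j\cup\{0\}$. The further masses total at most $\frac1{3\ell}\sum_{e=1}^H\frac1e\le\frac13$. Thus at every profile
\[
\tfrac13\le x^\circ_j\le\tfrac23,\qquad t^\circ_j\ge\frac{v_j}{3\ell}=3\delta v_j .
\]
We use the contracts $y'=\mu y+(1-\mu)y^\circ$. At each profile we will construct a lottery $\rho^\circ$ such that $y'$ and $\mu\rho_b+(1-\mu)\rho^\circ$ satisfy~\eqref{eq:exact}. Lemma~\ref{lem:char} then finishes the proof.

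\emph{Packing the missing hires.} Let $d_i=\mu(x_i-q_i)/(1-\mu)$. Then $0\le d_i\le\delta$ and $\sum_ic_id_i\le\delta V$. If $d_i>0$, then $x_i>0$ and so $c_i\le V$.

We round in the manner of~\cite{ST}. Starting at $0$, lay out consecutive half-open intervals of lengths $d_i$ in order of nonincreasing cost. Let $\gamma(z)$ be the cost of the agent whose interval contains $z$, or $0$ if there is none. Draw $z$ uniformly from $[0,\delta)$ and mark the agents at $z,z+\delta,z+2\delta,\dots$. Agent $i$ is marked with probability $d_i/\delta$. Since $\gamma$ is nonincreasing,
\[
\sum_{e\ge1}\gamma(z+e\delta)\le\frac1\delta\int_0^\infty\gamma\le V .
\]
By a fair coin, let $S'$ consist either of the agent at $z$ (if any) or of all other marked agents. Then $c(S')\le V$ always, and $\Pr[i\in S']=d_i/(2\delta)$.

\emph{The lottery $\rho^\circ$.} Let $e_j=x^\circ_j+\mu(x_j-q_j)/(1-\mu)$. Since $\delta\le1/9$,
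\[
e_j\in[\tfrac13-\delta,\tfrac23+\delta]\subseteq[2\delta,1].
\]
With probability $2\delta$, hire $S'$, admit all minus agents and let them pledge their full values. Otherwise hire nobody, pledge nothing, and admit $j$ with probability $(e_j-2\delta)/(1-2\delta)$. Nobody is credited.

Under $\rho^\circ$ the selection probabilities are $d_i$ and $e_j$, so under the mixture they are exactly $x'_k$. The expected pledge of $j$ under the mixture is at most
\[
\mu(t_j+\beta v_j)+(1-\mu)2\delta v_j=\mu t_j+(1-\mu)3\delta v_j\le t'_j .
\]
Finally, $\sum_it'_i=\mu\sum_it_i\le\mu\sum_jt_j+(1-\mu)\delta V\le\sum_jt'_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:crude}}
\begin{proof}
On each plus line, put mass $1/n$ on the largest type that is at most $V$, if there is one. Use zero contracts on minus lines. At each profile, play with probability $1/n$ a best plan with $A=S$ and $|S|\le1$, and otherwise select nobody. This lottery $1$-fits the contracts. By subadditivity its value is at least $\FB(b)/n^2$. Now apply Lemma~\ref{lem:complete}.
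\end{proof}

\section{Remaining Proofs in Section~\ref{sec:main}}\label{apd:main}

\subsection{Proof of Proposition~\ref{prop:oracle}}
\begin{proof}
For fixed $(A,S,T)$, the pledges range over a box with integer sides, cut by an integer lower bound on their sum. So some optimal pledge vector is integral.

Process the agents one at a time by dynamic programming. The state is the integer balance $\sum_js_j-c(S)\in[-nH,mH]$, which must be nonnegative at the end. A plus agent has at most three choices: absent, hired, or hired and credited. A minus agent has at most $H+2$. For additive $u$ the objective is a constant plus a sum over these choices. For the product form, enumerate $|T|$ and add a counter to the state. For a maximum of such utilities, solve for each and keep the best answer.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gaps}}
\begin{proof}
Fix $b$. Suppose that $b$ is active at the end of round $r$ and that its gaps have been in $[-1,1]$ so far. Weights are always at least $1$, and $1+\xi\ge e^{\xi-\xi^2}$ for $|\xi|\le1/2$. So for every $r_0\le r$, the weight at the end of round $r$ satisfies
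\[
\Gamma\ge w_{b,f}\ge\prod_{r'=r_0}^r\big(1+\eta g^{r'}_{b,f}\big)\ge\exp\Big(\eta\sum_{r'=r_0}^rg^{r'}_{b,f}-\eta^2R\Big).
\]
Since $\ln\Gamma\le\eta^2R$, we get
\begin{equation}\label{eq:interval}
\sum_{r'=r_0}^rg^{r'}_{b,f}\le2\eta R .
\end{equation}

\emph{Bounded gaps.} We use induction on $r$. Let $b$ be active at the start of round $r$. The gaps (G2), (G4) and (G5) lie in $[-1,1]$ by definition. For (G1), we have $a^r_i\le U^r_i$ and
\[
x^r_i\le\sum_{p\ge c_i}Y^r_p\le(H+1)D^{-4}+\frac WR\sum_{r'<r}x^{r'}_i\le U^r_i .
\]
For the other two, let $P^r=\sum_it^r_i$. We always have $\sum_jt_j\le V$. Applying~\eqref{eq:interval} to (G6) over the earlier rounds therefore gives
\[
\sum_{r'<r}P^{r'}\le RV+6\eta WRV\le2RV .
\]
The caps on the contracts now imply
\[
P^r\le n(H+1)VD^{-4}+\frac WR\sum_{r'<r}P^{r'}\le3WV .
\]
This bounds (G6). It also bounds (G3), because $z\sum_{c_i\ge z}x^r_i\le P^r$ and $z\sum_{c_i\ge z}q^r_i\le\E[c(S)]\le V$.

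\emph{Averages.} Let $b$ never be retired. By~\eqref{eq:interval}, every gap has average at most $2\eta$. The gaps (G2)--(G6) are the same linear functions in every round, and $3W\cdot2\eta=\Delta$. This gives all the claims except the first inequality of~\eqref{eq:avg}.

For that one, let $g^r$ be the gap (G1) of agent $i$ and put $U^0_i=0$. The caps are nondecreasing, so summation by parts and~\eqref{eq:interval} give
\[
R(\bar a_i-\bar x_i)=\sum_{r=1}^RU^r_ig^r=\sum_{r_0=1}^R\big(U^{r_0}_i-U^{r_0-1}_i\big)\sum_{r=r_0}^Rg^r\le2\eta R\,U^R_i .
\]
If $\bar a_i\le\bar x_i$ there is nothing to prove. Otherwise $U^R_i\le D^{-3}+2W\bar a_i$, and so
\[
\bar a_i-\bar x_i\le D^{-3}+4\eta W\bar a_i\le D^{-3}+\Delta\bar a_i .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:caps}}
\begin{proof}
A tight cap is at most $1$, and it grows by a factor of at least $1+W/R$ before the next round. If a cap is tight in $K\ge1$ rounds, then $D^{-4}(1+W/R)^{K-1}\le1$. Since $W\le R$,
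\begin{equation}\label{eq:tight}
K\le1+\frac{8R\ln D}{W}\le\frac{9R\ln D}{W}\le\eps R .
\end{equation}

Let $y^*$ and $\rho^*_b$ represent an optimal mechanism as in Lemma~\ref{lem:char}. Obtain $\hat y^r$ from $y^*$ by moving the mass of every price whose cap is tight in round $r$ to ``no offer''. Obtain $\hat\rho^r_b$ by drawing $(S,T,s)$ from $\rho^*_b$ and crediting each $i\in S$ with probability
\[
\kappa^r_i=\mathbf{1}[U^r_i\text{ is not tight}]\cdot\hat x^r_i/x^*_i .
\]
Agents with $x^*_i=0$ never belong to $S$ and can be ignored. No tight cap is used.

For plus agents we have $\hat a^r_i\le\hat x^r_i\le x^*_i=\hat q^r_i$ and $\hat t^r_i\le t^*_i$. Nothing changes for minus agents. By~\eqref{eq:exact}, all gaps are nonpositive.

For the value, note that
\[
1-\kappa^r_i\le\mathbf{1}[U^r_i\text{ is tight}]+\sum_{p\ge c_i}\frac{y^*_p}{x^*_i}\,\mathbf{1}[Y^r_p\text{ is tight}].
\]
So~\eqref{eq:tight} gives $\frac1R\sum_r\kappa^r_i\ge1-2\eps$. Condition on $(S,T)$, and let $\alpha$ be a clause of $u(\cdot,T)$ that attains the maximum at $S$. The conditional value in round $r$ is at least $\alpha_0+\sum_{i\in S}\kappa^r_i\alpha_i$. Its average over the rounds is at least $(1-2\eps)u(S,T)$. Taking expectations over $(S,T)$ and $b$ proves the lemma.
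\end{proof}

\subsection{Proof of Lemma~\ref{lem:value}}
\begin{proof}
Write $\Val^r=\sum_b\pi(b)\val(\rho^r_b)$, and define $\widehat{\Val}{}^r$ in the same way from the lotteries of Lemma~\ref{lem:caps}. Let $w^r_{b,f}$ be the weights at the start of round $r$.

An option that uses no tight cap is available throughout a greedy response. Its score is therefore at most the score of every option chosen. So the greedy responses give~\eqref{eq:lagr} at least the value that $\hat y^r$ and $\hat\rho^r$ give it. The latter have nonpositive gaps, and hence
\begin{equation}\label{eq:response}
\sum_{b\text{ active}}\omega_b\sum_fw^r_{b,f}\,g^r_{b,f}\le\Val^r-\widehat{\Val}{}^r .
\end{equation}

Consider the potential $\Phi^r=\sum_b\omega_b\sum_fw^r_{b,f}$, in which retired profiles keep their last weights. Each profile has at most $D$ gaps and lies in at most $D$ of the sets $\cB(b)$, so $\Phi^1\le\eta\FB/D^2$. The update rule and~\eqref{eq:response} give
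\[
\Phi^{r+1}\le\Phi^r+\eta\big(\Val^r-\widehat{\Val}{}^r\big)+\Phi^1 .
\]
Let $\Val=\frac1R\sum_r\Val^r=\sum_b\pi(b)\val(\bar\rho_b)$. Summing over the rounds and using Lemma~\ref{lem:caps},
\begin{equation}\label{eq:potential}
0\le\Phi^{R+1}\le\eta R\Big(\frac{2\FB}{D^2}+\Val-(1-2\eps)\OPT\Big).
\end{equation}
Together with~\eqref{eq:small}, this yields $\Val\ge(1-4\eps)\OPT$.

Since $\Val\le\FB$, inequality~\eqref{eq:potential} also yields $\Phi^{R+1}\le2\eta R\,\FB$. A retired profile $b$ contributes at least $\Gamma\omega_b$ to $\Phi^{R+1}$, and every unsafe profile lies in $\cB(b)$ for some retired $b$. Therefore
\[
\sum_{b'\text{ unsafe}}\pi(b')\FB(b')\le\frac{D^4}{\eta}\sum_{b\text{ retired}}\omega_b\le\frac{D^4}{\eta}\cdot\frac{2\eta R\,\FB}{\Gamma}=\frac{\FB}{D^2}\le\eps\,\OPT .
\]
As $\val(\bar\rho_{b'})\le\FB(b')$, the safe profiles contribute at least $(1-5\eps)\OPT$ to $\Val$.
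\end{proof}

\subsection{Proof of Lemma~\ref{lem:repair}}
\begin{proof}
We change only the sets $A$ and $S$, and no plan ever costs more than it did originally. So plans remain plans, and~\eqref{eq:fitminus} is preserved. We split a plan into two copies whenever we need only part of its probability.

\emph{Step 1: remove excess credit.} For each $i$ with $a_i>x_i$, remove $i$ from $A$ with probability
\[
\frac{a_i-x_i}{a_i}\le\Delta+\frac{D^{-3}}{a_i},
\]
independently of the plan. For a given plan, let $\alpha$ be a clause of $u(\cdot,T)$ that attains the maximum at $A$. The loss is at most the sum of the removed $\alpha_i$, and $\sum_{i\in A}\alpha_i\le u(A,T)\le\FB(b)$. The expected loss is thus at most $\Delta\val(\rho)+nD^{-3}\FB(b)$, as required. Now $a_i\le x_i$ for all $i$, and the credited sets will not change again.

\emph{Step 2: create vacancies.} From here on, $q_i$ denotes the original hiring probability. If $q_i>x_i$, then $\Pr[i\in S\setminus A]\ge q_i-x_i$. Remove $i$ from $S$ on a part of this event that has probability exactly $q_i-x_i$. Each removal leaves a \emph{vacancy} of size $c_i$ in its plan.

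\emph{Step 3: fill vacancies.} An agent with $x_i>q_i$ has a \emph{deficit} $x_i-q_i\le\Delta=\tau^2$. Call it \emph{light} if $q_i\le\tau$ and $c_i>0$. Any other such agent satisfies $c_i(x_i-q_i)\le\tau c_iq_i$, and these terms total at most $\tau V$.

Process the light agents in order of nonincreasing cost. Insert agent $i$ into plans that do not contain it and have a free vacancy of size at least $c_i$, using up one such vacancy in each. Stop when its deficit is zero or no such plan remains. Let $d_i$ be the remaining deficit.

Suppose that a light agent $i$ of cost $z$ stops with $d_i>0$. At that moment, every free vacancy of size at least $z$ lies in a plan that contains $i$. Those plans have probability at most $x_i\le2\tau$, and each has at most $V/z$ such vacancies. So the expected number of free vacancies of size at least $z$ is at most $2\tau V/z$. All other vacancies of size at least $z$ have been used by the agents processed so far, whose costs are at least $z$. By~\eqref{eq:avg},
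\[
\sum_{i'\text{ processed so far}}d_{i'}\le\sum_{c_{i'}\ge z}(x_{i'}-q_{i'})_+-\sum_{c_{i'}\ge z}(q_{i'}-x_{i'})_++\frac{2\tau V}{z}\le\frac{3\tau V}{z}.
\]

Group the positive costs into the $\ell$ classes $[2^e,2^{e+1})$. In each class, apply the last bound to the last light agent with $d_i>0$, if there is one. All costs in the class are below $2z$, so its light agents have $\sum c_id_i\le6\tau V$.

The final hiring probabilities $q'_i$ therefore satisfy $0\le x_i-q'_i\le\Delta$ and
\[
\sum_ic_i(x_i-q'_i)\le(1+6\ell)\tau V\le7\ell\tau V=\frac{\eps}{9\ell}V .
\]
Since $\Delta\le\eps/(9\ell)$, the lottery fits as claimed. Step~1 multiplies the support by at most $n+1$, and Steps~2 and~3 split at most one plan per agent.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
The \emph{state} of a profile consists of $\omega_b$, its weights, its caps, and whether it is active. We claim that the state of $b$ at the start of round $r$ is determined within distance $r$ of $b$. For $r=1$ this holds because each $\FB(b')$ is one oracle call.

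The lottery $\rho^r_b$ is determined by the state of $b$, by $\pi(b)$ and by oracle calls at $b$. The contract $y^r$ on a line is determined by the present and earlier states of the profiles on that line. For a line through $b$, these profiles are within distance $1$ of $b$. This proves the claim for $r+1$. Steps~7--11 at $b$ additionally need only the final states of the profiles in $\cB(b)$, which gives the radius $R+2$.

The ball of that radius has at most $D^{R+2}$ profiles. Each profile and line needs $\mathrm{poly}(D)$ operations and oracle calls per round. All numbers are rational, and one round multiplies their bit length by at most $\mathrm{poly}(D)$. The process is deterministic, so simulations started at different profiles evaluate the same mechanism.
\end{proof}

\section{Remaining Proofs in Section~\ref{sec:priorfree}}\label{apd:priorfree}
We use the following published result.

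\begin{theorem}[\cite{BCGL,NPS}]\label{thm:bf}
There is an absolute constant $C$ with the following property. Let $F$ be monotone and subadditive with $F(\emptyset)=0$, and let $B>0$. Then there is a distribution over deterministic, truthful, individually rational procurement mechanisms with total payment at most $B$ such that, for every cost vector $c$, the hired set has expected $F$-value at least $\frac1C\max\{F(S):c(S)\le B\}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:priorfree}}
\begin{proof}
\emph{Part 1.} Fix $v$. For $0\le B\le V$, put $F_B(\emptyset)=0$ and
\[
F_B(S)=\max\{u(S,T):v(T)\ge B\}\qquad(S\ne\emptyset).
\]
This function is monotone and subadditive in $S$, and nonincreasing in $B$. Consider the following hiring rules.
\begin{enumerate}
\item[(a)] Hire all agents of cost zero.
\item[(b)] Among the agents with $c_i\le V$, hire one that maximizes $F_{c_i}(\{i\})$, breaking ties by index.
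\item[(c)] If $V\ge1$, then for each $e=1,\dots,\lceil\log_2V\rceil+1$ use a mechanism drawn as in Theorem~\ref{thm:bf}, with budget $B_e=V/2^e$ and valuation $F_{B_e}$.
\end{enumerate}
All draws, for all $v$, are made before the bids are seen. A mixture of admissible mechanisms is admissible, so we may condition on the draws when constructing the mechanism.

Let $Z(b)$ be the union of the hired sets. Under each rule a hired agent stays hired when it lowers its cost, so the same is true of $Z(b)$. On each plus line, put mass $1$ on the largest type at which the agent belongs to $Z$, if there is one. For $i\in Z(b)$, this threshold is the agent's threshold in one of the rules that hire it at $b$. The thresholds of the hired agents total $0$ under (a), at most $V$ under (b), and at most $B_e$ under the $e$-th rule of (c). So each threshold is at most $V$, and $\sum_ic_ix_i\le\sum_it_i\le2V$. Use zero contracts on minus lines.

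Let $\rho_b$ be concentrated on a best plan with $A=S\subseteq Z(b)$, and let $u^\sharp$ be its utility. This lottery $2$-fits the contracts. Lemma~\ref{lem:complete} gives an admissible mechanism with expected utility at least $u^\sharp/(1+18\ell)$ at $b$. It remains to show that
\[
\FB(b)\le(1+3C)\,\E[u^\sharp],
\]
where the expectation is over the draws.

Let $(S^*,T^*)$ attain $\FB(b)$. If $c(S^*)=0$, rule (a) gives $u^\sharp=\FB(b)$. Otherwise $1\le v(T^*)\le V$, and we choose $e$ with $B_e\le v(T^*)\le2B_e$. Since $c(S^*)\le2B_e$, at most one $i\in S^*$ has $c_i>B_e$. For this agent, rule (b) gives
\[
u(\{i\},T^*)\le F_{c_i}(\{i\})\le u^\sharp .
\]
Partition the rest of $S^*$ into as few nonempty sets of cost at most $B_e$ as possible. Any two of them together cost more than $B_e$, so there are at most three. Let $S_e$ be the set hired by the $e$-th rule of (c). It has $c(S_e)\le B_e$, and hence $F_{B_e}(S_e)\le u^\sharp$. Each part $S'$ therefore satisfies
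\[
u(S',T^*)\le F_{B_e}(S')\le C\,\E[F_{B_e}(S_e)]\le C\,\E[u^\sharp].
\]
Subadditivity completes the proof of Part~1.

\emph{Part 2.} Let $h=\lfloor\sqrt H\rfloor$ and $\lambda=\sum_{p=1}^h1/p$. Take $h$ minus agents with independent values in $\{1,\dots,h\}$ and $\Pr[v_j\ge p]=1/p$. Take one plus agent with known cost $K=\lceil h\lambda/2\rceil\le H$. The utility is $1$ if this agent is hired and $0$ otherwise.

We have $\E[v_j]=\lambda$ and $\E[v_j^2]=\sum_{p=1}^h(2p-1)/p\le2h$. By Chebyshev's inequality,
\[
\FB=\Pr[V\ge h\lambda/2]\ge1-8/\lambda^2,
\]
which is at least $1/2$ for large $H$. On the other hand, on every minus line a contract has expected transfer $\sum_pp\,y_p\Pr[v_j\ge p]\le1$. By~\eqref{eq:exact}, $K\cdot\OPT\le h$. Hence $\OPT\le2/\lambda=O(1/\log H)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:posted}}
\begin{proof}
Use the instance of Example~1, with utility $1$ if the speaker is hired and $0$ otherwise. Offer each $j$ the price in $\{1,2\}$ that is congruent to $V-v_j$ modulo $2$. Admit those whose value is at least their price, and hire the speaker at cost if the revenue is at least $5m/4$. This mechanism is deterministic and admissible. If $V$ is even, which has probability $1/2$, the revenue equals $V$. Hoeffding's inequality gives $\Pr[V<5m/4]\le e^{-m/8}$, which proves the first claim.

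In a sequential posted-price mechanism, the amount that each successive minus agent agrees to pay lies in $[0,2]$ and has conditional mean at most $1$ given the past. By the Azuma--Hoeffding inequality, the total reaches $5m/4$ with probability at most
\[
\exp\Big(-\frac{2(m/4)^2}{4m}\Big)=e^{-m/32}.
\]
By IR and BB, the speaker is hired only in this event.
\end{proof}

\end{document}
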